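# The Price of a Reusable Differentially Private Release for Causal Inference: A $p^{3/2}$ Threshold for Analyst-Chosen Adjustment Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) synthetic dataset is meant to be published once and analyzed many times. In observational studies, these analyses often differ in which covariates they adjust for. We determine the cost of leaving that choice to the analyst. Take $n$ records, privacy budget $\varepsilon$, and $p$ well-conditioned Gaussian covariates. If the adjustment set is fixed in advance, the treatment effect can be estimated consistently once $n\varepsilon$ exceeds $p$ by logarithmic factors. We prove that if the set is chosen after the release, consistency requires $n\varepsilon\ge p^{3/2-o(1)}$. This holds for every DP mechanism and every downstream estimator, although each analyst asks for only one number.

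When $n\varepsilon=p^\gamma$ with $1<\gamma<3/2$, the minimax error stays at $\exp\{-\Theta(1/(3/2-\gamma))\}$. When $\gamma>3/2$, it is $n^{-1/2}+p/(n\varepsilon)$ up to a logarithm. One noisy Gram matrix with a noise-aware decoder attains both rates. The lower bound rests on a fact that does not involve privacy: a summary that supports every adjustment set must carry $p^{2-o(1)}$ bits.

## 1 Introduction

Asiaee and Aryan (2026) propose building DP synthetic data from a *causal workload*, a list of treatment-arm and outcome moments whose length is linear in the number of features. Their case for a synthetic table over a single private estimate is reuse: many analyses can share one privacy budget. They ask which queries a release must preserve for causal inference. They leave open both the optimality of their query count and lower bounds relating workload dimension to privacy error.

Reusing a release spends no further privacy budget. It may still be costly to make the release reusable in the first place. We study the following question.

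> *How many records, and how many measured queries, are needed if one release must serve an analyst who decides afterwards what to adjust for?*

The table gives the answer, ignoring logarithmic factors.

| Goal | Set fixed in advance | Set chosen after the release |
|---|---|---|
| Error tending to zero | $n\varepsilon\gtrsim p$ suffices | threshold at $n\varepsilon=p^{3/2-o(1)}$ |
| Error of order $n^{-1/2}$ | $n\varepsilon^2\gtrsim p$ suffices | threshold at $n\varepsilon^2\asymp p^2$ |

**Key idea: adjustment sets switch long paths on and off.** An adjusted effect involves the inverse of a principal submatrix of the covariance. It is therefore a sum over paths from treatment to outcome that stay inside the adjustment set. We arrange the covariates in layers, so that choosing the set inserts a diagonal sign matrix between consecutive random matrices. We then show that a release with fewer than $p^{2-O(1/r)}$ bits cannot predict the contribution of paths through $r$ such matrices. On this family, a DP release carries only about $(n\varepsilon)^2/p$ bits.

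**Why leave the adjustment set open?** The joint distribution does not say which columns are confounders, mediators or colliders. That knowledge belongs to the analyst, and analysts disagree. Checking a conclusion under several adjustment sets is also a routine reason to ask for microdata.

**Our contributions.**

1. We prove that every reusable summary needs $p^{2-o(1)}$ bits (Theorem 1). Hence no workload of $p^{2-\Omega(1)}$ noisy queries is reusable, even if it is selected adaptively (Corollary 1).
2. We prove lower bounds for all DP releases (Theorem 2). The main one persists under strict overlap (Proposition 1).
3. We show that the Gram workload matches these bounds on both sides of the threshold (Theorem 3 and Corollary 2).
4. We show that below the threshold, valid confidence intervals cannot shrink (Corollary 3).

Appendix A contains the proofs.

## 2 Related Work

**Workload-based synthetic data.** MST and AIM measure selected marginals and fit a distribution to the noisy answers (McKenna et al., 2021, 2022). Asiaee and Aryan (2026) choose the measurements for causal estimands and treat covariate Gram moments as optional. Their results are upper bounds. Our lower bounds cover all of these mechanisms, and also mechanisms that measure no workload.

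**One private analysis.** Private least squares is possible with a sample nearly linear in $p$ (Varshney et al., 2022; Brown et al., 2024). Brown et al. (2026) study a single regression coefficient, and Lebeda et al. (2025) study the average treatment effect. In these works the mechanism knows the analysis. Proposition 2 is a version of such results, included for comparison.

**Private covariance estimation.** Perturbing the Gram matrix is a standard way to support many regressions (Dwork et al., 2014; Sheffet, 2015). Estimating a covariance matrix in spectral norm needs order $p^{3/2}/\varepsilon$ records (Kamath et al., 2022). Narayanan (2023) and Portella and Harvey (2024) give further matrix-norm lower bounds. These bounds require accuracy for the whole matrix at once, and they do not transfer to one scalar query. For example, the noisy Gram matrix answers each query $u^\top\Sigma v$, with $u,v$ unit vectors, as soon as $n\varepsilon$ is slightly above $p$. To our knowledge, no $p^{3/2-o(1)}$ lower bound was known for per-query accuracy of adjusted effects.

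**Sketching and Forrelation.** Andoni et al. (2016) prove quadratic lower bounds for per-query sketches of quadratic forms with multiplicative error. Our matrices are well conditioned and the error is additive, so the difficulty comes from inversion. Fourier methods for one-way communication appear in Gavinsky et al. (2007) and Verbin and Yu (2011).

Our path sum is a version of $k$-fold Forrelation (Aaronson and Ambainis, 2018). The planted distribution in Appendix A.2 adapts those of Raz and Tal (2019), Tal (2020) and Bansal and Sinha (2021). The use of a matrix whose small submatrices have small norm follows Tal. In those papers the matrices are known and access to the signs is limited. Here the analyst knows all the signs and has limited information about the matrices. Lemma 5 and Proposition 3 handle this reversal and are the main new steps.

**Other borrowed tools.** Lemma 6 combines the score attack (Cai et al., 2023), in the Fisher-information form of Cai et al. (2024), with a log-Sobolev bound on mutual information (Aras et al., 2019). The decoder uses Gaussian noise splitting (Leiner et al., 2025) and unbiased polynomial estimation in the spirit of Kong and Valiant (2018).

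## 3 Problem Setup

The data $D$ consist of $n$ i.i.d. records $(X,T,Y)$ with $X\in\mathbb R^p$.

**Assumption 1 (Two-arm Gaussian model).** $T\sim\mathrm{Bernoulli}(1/2)$ and $(X,Y)\mid T=t\sim\mathcal N(\mu_t,\Sigma)$, where $\|\mu_t\|\le1$ and $\frac12I\preceq\Sigma\preceq2I$. We write $\mathcal P_p$ for this class.

For $S\subseteq[p]$, put $\Delta=\mu_1-\mu_0$. The adjusted effect is

$$
\tau_S=\mathbb E\big[\mathbb E(Y\mid T=1,X_S)-\mathbb E(Y\mid T=0,X_S)\big]=\Delta_Y-\Sigma_{YS}\Sigma_{SS}^{-1}\Delta_S ,
$$

and $|\tau_S|\le10$. This is the average treatment effect when treatment is unconfounded given $X_S$. Every $S$ plays that role in some causal model with the given observed law: generate $X_S$, then $T$, then $Y$, and then the remaining columns.

**Definition 1 (Reuse error).** A *release* $Z$ is any randomized function of $D$. A *decoder* is any randomized function $\hat\tau(Z,S)$. Define

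$$
\operatorname{err}(Z)=\inf_{\hat\tau}\ \sup_{P\in\mathcal P_p}\ \sup_{S\subseteq[p]}\ \mathbb E\,|\hat\tau(Z,S)-\tau_S| .
$$

Let $R_{\rm reuse}$ be the infimum of $\operatorname{err}(Z)$ over $(\varepsilon,\delta)$-DP releases. Let $R_{\rm fixed}$ be the same minimax error when the release may also depend on $S$.

The supremum over $S$ is outside the expectation, so simultaneous accuracy is not required. Synthetic tables are releases, and every way of analyzing them is a decoder.

Neighboring datasets differ by replacing one record. We take $\varepsilon\in(0,1]$ and, unless stated otherwise, $\delta=n^{-2}$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 The Gram Workload and Noise-Aware Decoding

### 4.1 Private Measurement

Let $\phi=(1,\,2T-1,\,X,\,Y)\in\mathbb R^{p+3}$ and $\Gamma=\mathbb E\phi\phi^\top$. Let $J$ index the first two coordinates together with $S$. Then $\tau_S$ is twice the treatment coordinate of $\Gamma_{JJ}^{-1}\Gamma_{JY}$.

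The curator clips each $\phi_i$ to norm $C\sqrt p$ and forms $\hat\Gamma=n^{-1}\sum_i\phi_i\phi_i^\top$. The release $\tilde\Gamma$ adds independent $\mathcal N(0,\sigma^2)$ noise to every entry, with

$$
\sigma=C\,\frac{p\sqrt{\log n}}{n\varepsilon}.
$$

The Frobenius sensitivity is $O(p/n)$, so this is $(\varepsilon,n^{-2})$-DP by the Gaussian mechanism (Dwork and Roth, 2014).

### 4.2 Decoding

Inverting $\tilde\Gamma_{JJ}$ directly would multiply the noise by itself. The decoder avoids this by turning the one release into $k$ copies with independent noise.

**Algorithm 1 (Noise-aware adjustment).** The inputs are $\tilde\Gamma$, $\sigma$, $S$ and a depth $k\ge1$.

1. Draw matrices $E_1,\dots,E_k$ with i.i.d. $\mathcal N(0,k\sigma^2)$ entries, and let $\bar E$ be their average. Put $\Gamma^{(j)}=\tilde\Gamma+E_j-\bar E$.
2. Starting from $\beta_0=0$, compute $\beta_j=\beta_{j-1}+\frac1{16}\big(\Gamma^{(j)}_{JY}-\Gamma^{(j)}_{JJ}\beta_{j-1}\big)$ for $j=1,\dots,k$.
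3. Return twice the treatment coordinate of $\beta_k$, clipped to $[-10,10]$.

## 5 Theory: Error Bounds and the Price of Reuse

### 5.1 How Much a Reusable Release Must Contain

Throughout, $p$ exceeds an absolute constant. An integer $r$ is *admissible* if $9\le r\le c_0\sqrt{\log p}$, where $c_0\in(0,1]$ is an absolute constant fixed in Appendix A.5.

**Theorem 1 (Information needed for reuse).** *For every admissible $r$ there is a prior on $\mathcal P_p$ with the following properties, where $P$ is drawn from the prior and $D\sim P^n$.*

*(a) For any $n$, every release with $I(P;Z)\le p^{2-6/r}$ has $\operatorname{err}(Z)\ge c^r$.*

*(b) For any $\delta$, every $(\varepsilon,\delta)$-DP release has $I(P;Z)\le r\,(n\varepsilon+np\sqrt\delta)^2/p$.*

**Corollary 1 (Workload dimension).** *For admissible $r$, we have $\operatorname{err}(Z)\ge c^r$ in each of the following cases.*

*(a) $Z$ can be stored in $p^{2-6/r}$ bits.*

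*(b) $Z$ is computed from $m\le p^{2-6/r}/(3\log\Lambda)$ adaptive measurements, where $\Lambda\ge2$. In each, a query $q$ is selected from at most $\Lambda$ candidates by any rule, and $q(D)+\mathcal N(0,\sigma_q^2)$ is returned. Here $\sigma_q$ depends only on $q$ and earlier outputs, and $|q|\le\Lambda\sigma_q$.*

*(c) $Z$ is $(\varepsilon,0)$-DP and $n\varepsilon\le p^{2-6/r}$.*

With a bounded number of bins per covariate, MST, the base causal workload and Causal-AIM all measure $O(p)$ coordinates. Taking $r=9$ shows that they have constant reuse error whenever $n$ is polynomial in $p$. No choice of $p^{2-\Omega(1)}$ additional queries removes this error.

### 5.2 Lower Bounds for Private Releases

**Theorem 2 (Minimax lower bounds).**

*(a) If $r$ is admissible and $n\varepsilon\le p^{3/2-4/r}$, then $R_{\rm reuse}\ge c^r$.*

*(b) For all $n$ and $\varepsilon$, $\;R_{\rm reuse}\ge c\big(n^{-1/2}+p/(n\varepsilon+p)\big)$.*

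The propensity scores in $\mathcal P_p$ are logistic, so they are not uniformly bounded away from 0 and 1. This is not the cause of the difficulty.

**Proposition 1 (Strict overlap).** *Modify each law in $\mathcal P_p$ by flipping $T$ independently with probability $1/4$, and define $\tau_S$ by the conditional-expectation formula under the new law. Then $\Pr(T=1\mid X_S)\in[1/4,3/4]$ for every $S$. Theorems 1 and 2(a) hold for the modified class.*

### 5.3 Upper Bounds

**Theorem 3 (Accuracy of the Gram workload).** *Suppose $n\ge Cp$ and $\log n\le p$. For all $P\in\mathcal P_p$, all $S$ and all $k\ge1$, Algorithm 1 satisfies*

$$
\mathbb E|\hat\tau-\tau_S|\le C\Big\{n^{-1/2}+(255/256)^k+\sqrt k\,\sigma\,\big(C+Ck\sigma^2p\big)^{(k-1)/2}\Big\}.
$$

*If $k\sigma^2p\le c$, the factor $(C+Ck\sigma^2p)^{(k-1)/2}$ may be replaced by 1.*

**Proposition 2 (One pre-specified analysis).** *If $n\varepsilon\ge Cp\log^2n$ and $\log n\le p$, then*

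$$
R_{\rm fixed}\le C\Big(\sqrt{\tfrac{\log n}{n}}+\tfrac{\sqrt p\,\log^2n}{n\varepsilon}\Big).
$$

### 5.4 The Overall Tradeoff

**Corollary 2 (The price of reuse).** *Let $p\to\infty$ with $n\le p^{O(1)}$ and $n\varepsilon=p^\gamma$ for a fixed $\gamma>1$. Then $R_{\rm fixed}\to0$. In contrast:*

*(a) If $\gamma<3/2$, then*

$$
e^{-C/(3/2-\gamma)}\le\liminf R_{\rm reuse}\le\limsup R_{\rm reuse}\le Ce^{-c/(3/2-\gamma)}.
$$

*(b) If $\gamma>3/2$, then for large $p$,*

$$
c\Big(\frac1{\sqrt n}+\frac p{n\varepsilon}\Big)\le R_{\rm reuse}\le C\Big(\frac1{\sqrt n}+\frac{p\log n}{n\varepsilon}\Big).
$$

**Remark 1 (The transition is abrupt).** A first-order analysis of the privacy noise gives error $p/(n\varepsilon)$, which suggests that $n\varepsilon\gg p$ is enough. That rate is correct above $p^{3/2}$, where it is already smaller than $p^{-1/2}$. At $n\varepsilon=p^{1.49}$, however, no mechanism is even consistent.

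**Remark 2 (Design rule).** Up to logarithms, a reusable release attains error $n^{-1/2}$ exactly when $\varepsilon\gtrsim p/\sqrt n$. For one pre-specified analysis, $\varepsilon\gtrsim\sqrt{p/n}$ suffices.

## 6 Uncertainty Quantification from a Reusable Release

Noise-aware procedures restore coverage by widening their intervals. Below the threshold, some of this width is unavoidable for every release and every procedure.

**Corollary 3 (Interval length).** *Let $r$ be admissible and $n\varepsilon\le p^{3/2-4/r}$. Suppose an interval computed from $S$ and an $(\varepsilon,n^{-2})$-DP release covers $\tau_S$ with probability at least $0.9$, for every $P\in\mathcal P_p$ and every $S$. Then its expected length is at least $c^r$ for some $P$ and $S$.*

## 7 Conclusion

Leaving the adjustment set to the analyst raises the sample requirement from nearly linear in $p$ to $p^{3/2-o(1)}$. It also requires a release with nearly as many bits as there are pairs of covariates. Measuring all second moments is therefore essentially optimal for this kind of reuse. A curator with fewer records must restrict the supported adjustment sets, or learn the analysis before measuring.

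## Appendix A: Proofs

We use five standard facts.

- **(F1) Gaussian concentration.** If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\mathbb Ee^{wf(g)}\le e^{w\mathbb Ef(g)+w^2L^2/2}$.
- **(F2) Gaussian matrices** (Davidson and Szarek, 2001). An $\ell\times\ell$ standard Gaussian matrix has norm above $2\sqrt\ell+u$ with probability at most $e^{-u^2/2}$.
- **(F3) Log-Sobolev inequality** (Bobkov and Ledoux, 2000). If $\pi$ is a standard Gaussian conditioned on a convex body, then $\operatorname{Ent}_\pi(f)\le\frac12\int\|\nabla f\|^2/f\,d\pi$ for positive $C^1$ functions $f$.
- **(F4) Bernstein's lemma.** A polynomial of degree $m$ bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the unit disc. Its coefficients are therefore at most $3^m$ in absolute value.
- **(F5) Second moments** (Vershynin, 2018, Chapter 4). For i.i.d. vectors in $\mathbb R^{p+3}$ with bounded sub-Gaussian norm and $n\ge Cp$, the empirical second-moment matrix is within $1/16$ of its mean in operator norm, with probability at least $1-2e^{-cn}$.

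### A.1 The Hard Family

Fix $r\ge1$ and a sufficiently large $d$ with $4rd\le p$. In Appendices A.1–A.6 and A.9, $k$ denotes $2r-1$.

**The matrices.** Let $\mathcal G$ be the law of a $d\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, and let $\mathcal O=\{A:\|A\|\le3\}$. By (F2), $\mathcal G(\mathcal O)\ge1-e^{-d/2}$. Let $G=(G_1,\dots,G_r)$ have independent components drawn from $\mathcal G$ conditioned on $\mathcal O$. Call this prior $\pi$.

Fix a deterministic $H\in\mathcal O$ with $\|H\|_F^2\ge d/2$ such that, for all $\ell\in[d]$,

$$
\|H_{V,U}\|^2\le25\,\frac\ell d\log\frac{ed}\ell\qquad\text{whenever }|U|,|V|\le\ell. \tag{1}
$$

A draw from $\mathcal G$ has these properties with high probability. For (1), apply (F2) with $u^2=8\ell\log(ed/\ell)$ to each of the at most $(ed/\ell)^{2\ell}$ square submatrices of size $\ell$. The total failure probability is at most $\sum_\ell(ed/\ell)^{-2\ell}\le d(ed)^{-2}$.

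Set

$$
(A_1,\dots,A_k)=(G_1,H,G_2,H,\dots,H,G_r).
$$

**The distribution.** Index $4rd$ of the covariates by triples $(l,i,s)$, with layer $l\in\{0,\dots,k\}$, position $i\in[d]$ and sign $s\in\{\pm1\}$. Define a symmetric $p\times p$ matrix $B$ and vectors $u,v\in\mathbb R^p$ by

$$
B_{(l-1,i,s),(l,j,s')}=s'A_l(i,j),\qquad u_{(0,i,s)}=\frac s{\sqrt{2d}},\qquad v_{(k,j,s)}=\frac1{4\sqrt{2d}} .
$$

All entries not determined by these formulas and symmetry are zero. Then $\|B\|\le12$, $\|u\|=1$ and $\|v\|=1/4$. For $|\theta|\le1/200$, let $P_{\theta,G}$ have

$$
\mu_0=0,\qquad\mu_1=(u,0),\qquad\Sigma=\begin{pmatrix}I+\theta B&v\\v^\top&1\end{pmatrix}.
$$

Since $\|\Sigma-I\|<1/2$, this law belongs to $\mathcal P_p$.

**The adjustment sets.** For $x=(x_0,\dots,x_k)\in(\{\pm1\}^d)^{k+1}$, let $S(x)=\{(l,i,x_{l,i})\}_{l,i}$. The principal submatrix $B_S$ is block tridiagonal, with off-diagonal blocks $A_l\operatorname{diag}(x_l)$. Thus $\|B_S\|\le6$ and $\|u_S\|\|v_S\|=1/8$.

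A walk from layer 0 to layer $k$ needs at least $k$ steps, and $k$ is odd. The Neumann series therefore gives

$$
\tau_{S(x)}=-v_S^\top(I+\theta B_S)^{-1}u_S=\sum_{j\ge k}t_j\theta^j,\qquad|t_j|\le\frac{6^j}8,\qquad t_k=\frac\Phi8, \tag{2}
$$

where

$$
\Phi=\frac1d\sum_{i_0,\dots,i_k}\ \prod_{l=0}^kx_{l,i_l}\prod_{l=1}^kA_l(i_{l-1},i_l).
$$

In particular $|\tau_{S(x)}|\le|\theta|$. Replacing $x_k$ by $-x_k$ conjugates $B_S$ by the sign change on layer $k$, so it reverses the sign of $\tau_{S(x)}$.

**Lemma 1 (Reduction).** *Draw $G\sim\pi$, and draw $Z$ from data generated by $P_{\theta,G}$. Draw $x$ from any conditional law given $G$, independently of $Z$ given $G$. Let $\eta$ be the total variation distance between the law of $(Z,x)$ and $\operatorname{Law}(Z)\otimes\operatorname{Unif}$. Then*

$$
\operatorname{err}(Z)\ge\tfrac12|\mathbb E\tau_{S(x)}|-|\theta|\eta .
$$

*Proof.* Take a decoder with worst-case error $R$ and clip it to $[-|\theta|,|\theta|]$. This does not increase its error on the queries above, so $|\mathbb E\hat\tau-\mathbb E\tau_{S(x)}|\le R$.

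If instead $x$ is uniform and independent of $(G,Z)$, sign reversal shows that $\tau_{S(x)}$ has mean zero. The mean of $\hat\tau$ is then at most $R$ in absolute value. The two means of $\hat\tau$ differ by at most $2|\theta|\eta$. ∎

### A.2 A Planted Adjustment Set

Let $\rho=10^{-5}$. For $A\in\mathcal O$, let $(a,b)$ be a centered Gaussian pair with $\operatorname{Cov}(a)=\operatorname{Cov}(b)=I_d$ and $\operatorname{Cov}(a,b)=\rho A$. Write $\sin(a)^U=\prod_{i\in U}\sin a_i$, and define

$$
K_A(U,V)=\mathbb E\big[\sin(a)^U\sin(b)^V\big].
$$

Both marginals are standard Gaussian, so $K_A(U,V)=0$ if exactly one of $U,V$ is empty. For standard Gaussians $y,y'$ with correlation $z$,

$$
\mathbb E[\sin y\,\sin y']=\tfrac12\mathbb E[\cos(y-y')-\cos(y+y')]=e^{-1}\sinh z. \tag{3}
$$

Given $G$, draw independent pairs $(a_l,b_l)$ with cross-covariance $\rho A_l$, for $l=1,\dots,k$. Given these pairs, draw the signs $x_{l,i}$ independently with means

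$$
\sin(b_{l,i})\,\sin(a_{l+1,i}).
$$

The undefined factor is omitted when $l=0$ or $l=k$. We call this $x$ *planted*.

Let $q_G$ be the density of the planted $x$ given $G$, relative to the uniform law. Index its Fourier coefficients by subsets $(U_1,V_1,\dots,U_r,V_r)$ of $[d]$, one for each of the layers $0,\dots,k$. The coefficient is

$$
\prod_{j=1}^rK_{G_j}(U_j,V_j)\ \prod_{j=1}^{r-1}K_H(V_j,U_{j+1}). \tag{4}
$$

It vanishes unless the sets are all empty or all nonempty.

**Lemma 2 (The planted effect is large).** *There is $\theta$ with $0<|\theta|\le1/200$, depending only on $d$, $r$ and $H$, for which the planted $x$ satisfies $|\mathbb E\tau_{S(x)}|\ge c_1^r$. Here $c_1\in(0,1)$ is an absolute constant.*

*Proof.* Apply (3) and (4) to singletons, and use $y\sinh(\rho y)\ge\rho y^2$. This gives

$$
\mathbb E[\Phi\mid G]\ge\Big(\frac\rho e\Big)^k\frac1d\sum_{i_0,\dots,i_k}\prod_lA_l(i_{l-1},i_l)^2 .
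$$

By permutation symmetry, all entries of $G_j$ have the same second moment under $\pi$. For large $d$ it is at least $1/(2d)$. Hence

$$
\mathbb E\Phi\ge(\rho/e)^k\,d^{-1}(2d)^{-r}\,d^2\,\|H\|_F^{2(r-1)}\ge(\rho/2e)^k .
$$

Let $f(z)$ be $\mathbb E\tau_{S(x)}$ evaluated at $\theta=z/200$. The law of $(G,x)$ does not depend on $\theta$. So by (2), $f$ is analytic and bounded by 1 on $|z|\le8$, and its $k$th Taylor coefficient satisfies $f_k\ge c^k$.

For $m\ge k$, the degree-$m$ Taylor polynomial is within $8^{-m}$ of $f$ on $[-1,1]$. By (F4),

$$
f_k\le3^m\Big(\max_{[-1,1]}|f|+8^{-m}\Big).
$$

Choose $m=O(k)$ with $(3/8)^m\le f_k/2$. Then $\max_{[-1,1]}|f|\ge3^{-m}f_k/2\ge c_1^r$. Since $f(0)=0$, the maximizer is nonzero. ∎

### A.3 A Release with Little Information Cannot Detect the Planted Set

**Proposition 3 (Indistinguishability).** *Let $r\ge9$ and*

$$
\max(d,r)\le t\le\frac{d^{\,2-4/(r-1)}}{\log^2(ed)} .
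$$

*For the planted $x$, the distance in Lemma 1 satisfies $\eta\le(I(G;Z)+1)/t+d^{-1/2}$.*

We first pass to posteriors with bounded density. We then bound the two kinds of factors in (4) separately.

**Lemma 3 (Truncation).** *Let $\chi^2$ be the supremum of $\big\|\int(q_G-1)\,d\nu\big\|_{L^2(\mathrm{Unif})}^2$ over sub-probability measures $\nu\le e^t\pi$. Then $\eta\le(I(G;Z)+1)/t+\frac12\sqrt{\chi^2}$.*

*Proof.* Let $\varphi_Z$ be the posterior density of $G$ relative to $\pi$. We have $\mathbb E\log\varphi_Z(G)=I(G;Z)$. The negative part of $\log\varphi_Z(G)$ has mean at most $1/e$, because $y\log(1/y)\le1/e$. Markov's inequality gives

$$
\Pr\{\varphi_Z(G)>e^t\}\le(I(G;Z)+1)/t .
$$

Now $\eta=\frac12\mathbb E\big\|\int(q_G-1)\varphi_Z\,d\pi\big\|_1$. Split the integral according to whether $\varphi_Z>e^t$. On that part use $\|q_G-1\|_1\le2$. On the rest use $\|\cdot\|_1\le\|\cdot\|_2$. ∎

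**Lemma 4 (Known matrices).** *Put*

$$
\lambda(m)=\Big(25\rho^2\,\frac md\log\frac{ed}m\Big)^m .
$$

*Then $\lambda$ is decreasing on $[1,d]$. For nonempty $U,V$, we have $K_H(V,U)^2\le\lambda(\max(|U|,|V|))$.*

*Proof.* The derivative of $\log\lambda$ is at most $\log(25\rho^2)+1<0$, because $y\log(e/y)\le1$ on $(0,1]$.

Let $\kappa=\rho\|H_{V,U}\|<1$, and take square-integrable functions $F(a_V)$ and $F'(b_U)$. Let $F_j,F'_j$ be their Hermite components of degree $j$. Rotate $a_V$ and $b_U$ so that their cross-covariance is diagonal. Hermite orthogonality then gives

$$
|\mathbb EFF'|\le\sum_j\kappa^j\|F_j\|_2\|F'_j\|_2 .
$$

The function $\sin(a)^V$ has norm at most 1. It has no component of degree below $|V|$, since each factor has mean zero. The same holds for $\sin(b)^U$ with $|U|$. Thus $|K_H(V,U)|\le\kappa^{\max(|U|,|V|)}$, and (1) finishes the proof. ∎

**Lemma 5 (Unknown matrices).** *Let $\nu\le e^t\pi$ be a sub-probability measure, with $t\ge\max(d,r)$. For each $j\in[r]$, mark one of $U_j,V_j$ and fix a size $m_j\in[d]$. Then*

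$$
\sum\Big(\int\prod_{j=1}^rK_{G_j}(U_j,V_j)\,d\nu\Big)^2\le\prod_{j=1}^r\omega(m_j),\qquad
\omega(m)=\Big(e^{12}\max\Big\{\frac{\sqrt t}m,\sqrt{\frac dm}\Big\}\Big)^m .
$$

*The sum runs over marked sets of sizes $m_j$ and unmarked sets of all sizes.*

*Proof.* Transposing $G_j$ exchanges $U_j$ and $V_j$ and preserves $\pi$. We may therefore assume that every $V_j$ is marked. In this proof, $(a_j,b_j)$ denotes the Gaussian pair attached to $G_j$.

*Step 1: sum over the unmarked sets.* The vector $a=(a_1,\dots,a_r)$ is standard Gaussian for every value of $G$. Put

$$
\Psi_V(a)=\int\prod_j\mathbb E\big[\sin(b_j)^{V_j}\mid a_j,G_j\big]\,d\nu(G).
$$

The integral in the lemma is the inner product of $\Psi_V$ with $\prod_j\sin(a_j)^{U_j}$. As $U$ varies, these products are orthogonal and have norm at most 1. By Bessel's inequality, the sum over $U$ is at most $\mathbb E\Psi_V(a)^2$.

*Step 2: pass to two copies.* Fix weights $w_j\in(0,1]$. Given $G$ and $G'$, draw $b_j$ and $b_j'$ independently from their conditional laws given the same $a_j$, using $G_j$ and $G_j'$ respectively. Summing over all $V$ gives

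$$
\sum_V\prod_jw_j^{|V_j|}\;\mathbb E\Psi_V^2=\iint\prod_j\mathbb E\prod_{i=1}^d\big(1+w_j\sin b_{j,i}\sin b'_{j,i}\big)\,d\nu(G)\,d\nu(G'). \tag{5}
$$

The pair $(b_j,b_j')$ is Gaussian, with identity marginal covariances and cross-covariance $\rho^2G_j^\top G_j'$. Its covariance is therefore at most $2I$.

The function $\sum_i\sin b_{j,i}\sin b'_{j,i}$ has squared gradient norm at most $d$. By (3), its mean is at most

$$
\Omega_j=\sum_i\big|(G_j^\top G_j')_{ii}\big| .
$$

Using $0\le1+y\le e^y$ for $y\ge-1$, and then (F1), the $j$th expectation in (5) is at most $\exp(w_j\Omega_j+dw_j^2)$.

*Step 3: use the density bound.* Fix $G\in\mathcal O^r$ and let $G_j'\sim\mathcal G$. The terms $(G_j^\top G'_j)_{ii}$ are then independent centered Gaussians with variances at most $9/d$. By (F1), for $y\ge0$,

$$
\mathbb Ee^{y\Omega_j}\le\exp(3y\sqrt d+9y^2/2).
$$

Also $\nu\le e^{t+r}\mathcal G^{\otimes r}$, and $\nu$ has mass at most 1. For any $Q\ge1$, Hölder's inequality gives

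$$
\int e^{\sum_jw_j\Omega_j}\,d\nu(G')\le\Big(\int e^{Q\sum_jw_j\Omega_j}\,d\nu(G')\Big)^{1/Q}\le\exp\Big(\frac{t+r}Q+3\sqrt d\sum_jw_j+\frac92Q\|w\|^2\Big).
$$

Choose $Q=\max(1,\sqrt t/\|w\|)$. Since $d,r\le t$ and $\|w\|\le\sum_jw_j$, the exponent is at most $10\sqrt t\sum_jw_j+\frac92\|w\|^2$. For $d\ge5$, it follows that (5) is at most

$$
\prod_j\exp\big(10\sqrt t\,w_j+2d\,w_j^2\big).
$$

*Step 4: extract one coefficient.* Every term on the left of (5) is nonnegative. The sum in the lemma is therefore at most

$$
\prod_jw_j^{-m_j}\exp\big(10\sqrt t\,w_j+2d\,w_j^2\big).
$$

Take $w_j=\min(m_j/\sqrt t,\sqrt{m_j/d})\le1$. The $j$th exponent is then at most $12m_j$. ∎

**Proof of Proposition 3.** By Lemma 3, it suffices to show that $\chi^2\le1/d$. Parseval's identity and (4) give

$$
\Big\|\int(q_G-1)\,d\nu\Big\|_2^2=\sum_{\text{all sets nonempty}}\ \prod_{j<r}K_H(V_j,U_{j+1})^2\,\Big(\int\prod_jK_{G_j}(U_j,V_j)\,d\nu\Big)^2 .
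$$

For each $j$, mark the smaller of $U_j,V_j$, choosing $V_j$ in a tie. Call its size $m_j$. There are at most $2^r$ markings, so Lemmas 4 and 5 give

$$
\chi^2\le2^r\sum_{m_1,\dots,m_r=1}^d\ \prod_{j<r}\lambda\big(\max(m_j,m_{j+1})\big)\prod_j\omega(m_j).
$$

Let $j^*$ minimize $m_j$. Assign each pair $(j,j+1)$ to its endpoint farther from $j^*$. Since $\lambda$ is decreasing, the first product is at most $\prod_{j\ne j^*}\lambda(m_j)$. Therefore

$$
\chi^2\le r2^r\sum_{m=1}^d\omega(m)\Big(\sum_{m'=m}^d\lambda(m')\omega(m')\Big)^{r-1}. \tag{6}
$$

Put $\zeta=\sqrt t\log(ed)/d$. The hypothesis on $t$ says that $\zeta^{r-1}\le d^{-2}$. We have $\sqrt y\log(e/y)\le2y^{1/4}$ on $(0,1]$, and $50\rho^2e^{12}\le10^{-3}$. Hence

$$
\lambda(m)\omega(m)\le h(m)^m,\qquad h(m)=10^{-3}\max\{\zeta,(m/d)^{1/4}\}.
$$

For $m<d$, the ratio $h(m+1)^{m+1}/h(m)^m$ is at most $10^{-3}(1+1/m)^{m/4}<1/2$. So the inner sum in (6) is at most $2h(m)^m$.

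Since $r\ge9$, we have $h(m)^{r-1}\le10^{-3(r-1)}(m/d)^2$. Since $t\le d^2$, we have $\omega(m)\le(e^{12}d/m)^m$. Writing $\alpha=e^{12}10^{-3(r-1)}$, we conclude that

$$
\chi^2\le r4^r\sum_{m=1}^d\Big(\frac{\alpha m}d\Big)^m\le\frac{r4^r}d\sum_{m\ge1}m\alpha^m\le\frac{2\alpha\,r4^r}d\le\frac1d .\qquad∎
$$

### A.4 Privacy Limits Information

**Lemma 6 (Information in a private release).** *Let $Z$ be $(\varepsilon,\delta)$-DP with $\varepsilon\le1$. Suppose the data come from $P_{\theta,G}$ with $G\sim\pi$. Then*

$$
I(G;Z)\le32\,\theta^2N^2/d,\qquad N=n\varepsilon+np\sqrt\delta .
$$

*Proof.* Use the parameter $g=\sqrt d\,G\in\mathbb R^{rd^2}$. Its prior is a standard Gaussian conditioned on a convex body.

*The score of one record.* Fix $g$, and let $s_i$ be the score of record $i$. A unit direction in $g$ changes $\Sigma$ at a rate $\dot\Sigma$ with $\|\dot\Sigma\|_F^2=8\theta^2/d$. The variance of the score in that direction is

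$$
\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2\le16\theta^2/d=:L^2 .
$$

Thus $\mathbb Es_i=0$, $\operatorname{Cov}(s_i)\preceq L^2I$, and $\mathbb E\|s_i\|^2\le L^2p^2$.

*The score of the release.* The densities of $D$ and their gradients in $g$ have a common integrable envelope, because the covariances are uniformly well conditioned. Relative to its law at $g=0$, the release has density $f(z\mid g)=\mathbb E_0[\text{likelihood ratio of }D\mid Z=z]$. For almost every $z$, this is positive and $C^1$ in $g$. Its score is

$$
W(Z)=\mathbb E\Big[\sum_is_i\ \Big|\ Z\Big].
$$

Put $F^2=\mathbb E\|W(Z)\|^2=\sum_i\mathbb E\langle W(Z),s_i\rangle$, which is finite.

*Using privacy.* Let $f_1,f_2$ be the output densities on two neighboring datasets. Pointwise,

$$
|f_1-f_2|\le(e^\varepsilon-1)f_2+(f_1-e^\varepsilon f_2)_++(f_2-e^\varepsilon f_1)_+ .
$$

The last two terms each have mass at most $\delta$, and are bounded by $f_1$ and $f_2$ respectively. By Cauchy–Schwarz, every square-integrable $\psi$ satisfies

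$$
|\mathbb E_1\psi-\mathbb E_2\psi|\le2\varepsilon\,\mathbb E_2|\psi|+\sqrt\delta\,\big\{(\mathbb E_1\psi^2)^{1/2}+(\mathbb E_2\psi^2)^{1/2}\big\}. \tag{7}
$$

Let $Z'$ be the release after record $i$ is replaced by an independent copy. Condition on both datasets, apply (7) to $\psi(z)=\langle W(z),s_i\rangle$, and average.

The variable $Z'$ has the law of $Z$ and is independent of $s_i$. Hence $\mathbb E\psi(Z')=0$ and $\mathbb E|\psi(Z')|\le LF$. Since $|\psi(z)|\le\|W(z)\|\|s_i\|$, Cauchy–Schwarz bounds the average of each square-root term by $LpF$. Summing over $i$ gives $F^2\le2LNF$. So $F\le2LN$ for every $g$.

*Conclusion.* Apply (F3) to $f(z\mid\cdot)$ and integrate over $z$. This gives $I(G;Z)\le\frac12\mathbb E_\pi F^2\le2L^2N^2$. ∎

### A.5 Proof of Theorem 1: Information Needed for Reuse

Take $d=\lfloor p/(4r)\rfloor\ge p/(8r)$, and take $\theta$ from Lemma 2. The prior is the law of $P_{\theta,G}$. Since $\theta\ne0$, the map $G\mapsto P_{\theta,G}$ is injective and $I(P;Z)=I(G;Z)$. Part (b) follows from Lemma 6 and $|\theta|\le1/200$.

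For (a), use the largest $t$ allowed in Proposition 3. Since $4/(r-1)\le4.5/r$,

$$
t\ge\frac{p^{2-4.5/r}}{64r^2\log^2(ep)} .
$$

For large $p$ this exceeds $\max(d,r)$. Because $r\le\sqrt{\log p}$, the factor $p^{0.5/r}$ eventually exceeds every fixed power of $\log p$. So if $I(G;Z)\le p^{2-6/r}$, then

$$
\eta\le128\,r^2\log^2(ep)\,p^{-1.5/r}+d^{-1/2}\le2p^{-1/r}\le2e^{-r/c_0^2}.
$$

Fix $c_0$ so small that the right side is at most $c_1^r/4$ for all $r\ge9$. Lemmas 1 and 2 then give $\operatorname{err}(Z)\ge c_1^r/4$. ∎

### A.6 Proof of Theorem 2: Minimax Lower Bounds

With $\delta=n^{-2}$, we have $N=n\varepsilon+p$.

**Part (a).** Here $N\le2p^{3/2-4/r}$. Theorem 1(b) gives

$$
I(P;Z)\le4r\,p^{2-8/r}\le p^{2-6/r}, \tag{8}
$$

and Theorem 1(a) applies.

**Part (b).** For the term $n^{-1/2}$, take $S=\varnothing$. Apply Le Cam's two-point method to a shift of size $c/\sqrt n$ in the treated outcome mean.

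For the other term, use the hard family with $r=k=1$, and let $d\in(p/8,p/4]$ be a power of two. Draw $x_0$ uniformly and set $x_1=\operatorname{sign}(G^\top x_0)$. Then $\Phi=\|G^\top x_0\|_1/d$. Its mean under $\mathcal G$ is $\sqrt{2/\pi}$, so its mean under the prior is at least $3/4$ for large $d$. By (2), for $0<\theta\le1/200$,

$$
\mathbb E\tau_{S(x)}\ge\tfrac3{32}\theta-5\theta^2\ge\theta/16 .
$$

Let $\pi_Z$ be the posterior of $G$. Then

$$
\mathbb E\,\mathrm{KL}(\pi_Z\,\|\,\mathcal G)=I(G;Z)-\log\mathcal G(\mathcal O)\le I(G;Z)+1 .
$$

Let $y_1,\dots,y_d$ be the columns of a Hadamard matrix whose rows are multiplied by independent random signs. Each $y_i$ is uniform on $\{\pm1\}^d$. Given the $y_i$, the vectors $G^\top y_i$ are i.i.d. $\mathcal N(0,I_d)$ under $\mathcal G$. Relative entropy to a product measure is superadditive, so

$$
\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(G^\top x_0\mid Z,x_0)\,\big\|\,\mathcal N(0,I_d)\big)\le\frac{I(G;Z)+1}d .
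$$

Pinsker's inequality gives $\eta^2\le(I(G;Z)+1)/(2d)$. Take $\theta=cp/N$ with $c$ small. Lemma 6 then gives $\eta\le1/64$ for large $d$, and Lemma 1 gives $\operatorname{err}(Z)\ge\theta/64$. ∎

### A.7 Proofs of Theorem 3 and Proposition 2: Upper Bounds

Put $\varrho=255/256$.

**Lemma 7 (Noisy iteration).** *Let $A$ be symmetric, of dimension at most $p+2$, with spectrum in $[1/16,16]$. Let $\|\beta^*\|\le256$. Suppose $\beta_0=0$ and*

$$
\beta_j=\beta_{j-1}+\tfrac1{16}\{A(\beta^*-\beta_{j-1})+\xi_j\}.
$$

*Suppose also that, given the past, $\xi_j$ has mean zero and covariance at most $\varsigma^2(1+\|\beta_{j-1}\|^2)I$. Then every unit vector $y$ satisfies*

$$
\mathbb E|y^\top(\beta_k-\beta^*)|\le C\varrho^k+C\varsigma\,(C+Cp\varsigma^2)^{(k-1)/2}.
$$

*If $p\varsigma^2\le c$, the factor $(C+Cp\varsigma^2)^{(k-1)/2}$ may be replaced by 1.*

*Proof.* With $Q=I-A/16$, we have $0\preceq Q\preceq\varrho I$ and

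$$
\beta_j=(I-Q^j)\beta^*+\tfrac1{16}\sum_{i\le j}Q^{j-i}\xi_i .
$$

Let $M_j=1+\max_{i\le j}\mathbb E\|\beta_i\|^2$. The $\xi_i$ are martingale differences. So in every unit direction, the sum has variance at most $C\varsigma^2M_{j-1}$.

Adding over coordinates gives $M_j\le C(1+p\varsigma^2M_{j-1})$, with $M_0=1$. Thus $M_j\le(C+Cp\varsigma^2)^j$ in general, and $M_j\le2C$ when $Cp\varsigma^2\le1/2$. The error in direction $y$ is at most $256\varrho^k+C\varsigma\sqrt{M_{k-1}}$. ∎

The vector $\phi$ has bounded sub-Gaussian norm. Its second moment is $\Gamma=L_0\operatorname{diag}(I_2,\Sigma)L_0^\top$, where $L_0$ is block unit triangular with off-diagonal block $[\frac{\mu_1+\mu_0}2,\frac{\mu_1-\mu_0}2]$. That block has norm at most 1, so $\|L_0\|,\|L_0^{-1}\|\le2$. The spectrum of $\Gamma$ therefore lies in $[1/8,8]$.

**Proof of Theorem 3.** Use (F5) and $\log n\le p$. With probability at least $1-C/n$, no record is clipped and $\hat\Gamma$ has spectrum in $[1/16,16]$. The complementary event contributes $O(1/n)$ to the error.

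On the good event, $\hat\Gamma_{JJ}^{-1}\hat\Gamma_{JY}$ is the ordinary least-squares estimate. The regression errors are Gaussian, independent of the design, and have variance at most 2. Given any design whose second-moment matrix has least eigenvalue at least $1/16$, each coefficient has variance at most $32/n$. This accounts for the term $Cn^{-1/2}$.

Now condition on data in the good event. Each entry of $\Gamma^{(j)}-\hat\Gamma$ has variance $\sigma^2+k\sigma^2(1-1/k)=k\sigma^2$. Across distinct $j$, its covariance is $\sigma^2-\sigma^2=0$. These jointly Gaussian noise matrices are therefore independent. Apply Lemma 7 with $A=\hat\Gamma_{JJ}$, $\beta^*=\hat\Gamma_{JJ}^{-1}\hat\Gamma_{JY}$ and $\varsigma^2=k\sigma^2$. ∎

**Proof of Proposition 2.** Split the data into $k=\lceil256\log n\rceil$ disjoint batches of size $\lfloor n/k\rfloor$. In round $j$, measure the average over batch $j$ of

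$$
\frac{\phi_J\,(Y-\phi_J^\top\beta_{j-1})}{\sqrt{1+\|\beta_{j-1}\|^2}} ,
$$

with each summand clipped to norm $C\sqrt{p\log n}$. Add Gaussian noise of scale $C\sqrt p\log^2n/(n\varepsilon)$ to each coordinate. Multiply the answer by $\frac1{16}\sqrt{1+\|\beta_{j-1}\|^2}$ and add it to $\beta_{j-1}$ to obtain $\beta_j$. The output is as in step 3 of Algorithm 1.

Each record is used in at most one round, so the procedure is $(\varepsilon,n^{-2})$-DP. Sub-Gaussian tails show that any clipping of summands occurs with probability at most $1/n$. Without clipping, Lemma 7 applies with $A=\Gamma_{JJ}$, $\beta^*=\Gamma_{JJ}^{-1}\Gamma_{JY}$ and

$$
\varsigma^2=C\Big(\frac{\log n}n+\frac{p\log^4n}{(n\varepsilon)^2}\Big).
$$

The hypothesis gives $p\varsigma^2\le c$, and $\varrho^k\le1/n$. ∎

### A.8 Proofs of the Corollaries

**Corollary 1.** In each case we bound $I(P;Z)$ and apply Theorem 1(a).

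- In (a), the information is at most the entropy of $Z$.
- In (b), each selection contributes at most $\log\Lambda$ by the chain rule. Each answer contributes at most the Gaussian channel capacity $\frac12\log(1+\Lambda^2)$. The total is at most $3m\log\Lambda$.
- In (c), group privacy bounds the relative entropy between the outputs on any two datasets by $n\varepsilon$. Hence $I(D;Z)\le n\varepsilon$. ∎

**Corollary 2.** The claim about $R_{\rm fixed}$ follows from Proposition 2.

For the lower bound in (a), take $r=\max(9,\lceil4/(3/2-\gamma)\rceil)$ in Theorem 2(a). For the upper bound, let $k\ge1$ be the largest integer strictly below $1/(3-2\gamma)$. Since $\sigma=p^{1-\gamma+o(1)}$, the last term in Theorem 3 is $p^{k(3/2-\gamma)-1/2+o(1)}$, which tends to zero. The remaining term is $C\varrho^k\le Ce^{-c/(3/2-\gamma)}$.

For (b), use Theorem 2(b), and Theorem 3 with $k=\lceil256\log n\rceil$. In this case $k\sigma^2p\to0$. ∎

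**Corollary 3.** Let $\ell$ be the worst-case expected length. By Markov's inequality, the midpoint is within $5\ell$ of $\tau_S$ with probability at least $0.8$.

Run the mechanism on $m=\lceil Cr\rceil$ independent samples. Take the median of the midpoints, clipped to $[-10,10]$. By Hoeffding's inequality, its expected error is at most $5\ell+20e^{-0.18m}$.

The runs are independent given $P$. By (8), together they carry information at most $4mr\,p^{2-8/r}\le p^{2-6/r}$. Theorem 1(a) gives $5\ell+20e^{-0.18m}\ge c^r$. For a large enough $C$, this yields $\ell\ge c^r/10$. ∎

### A.9 Proof of Proposition 1: Strict Overlap

Let $T^*$ be the original treatment, $T$ its flipped version, and $\tau^\flat_S$ the new adjusted effect. The propensity bound is immediate. A DP release of the flipped data is a DP release of the original data, so Lemma 6 is unchanged.

In the hard family, the log-odds $y$ of $T^*=1$ given $X_S$ is an equal mixture of $\mathcal N(s/2,s)$ and $\mathcal N(-s/2,s)$, where

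$$
s=u_S^\top(I+\theta B_S)^{-1}u_S .
$$

For some function $f_0$, we have $\mathbb E(Y\mid T,X_S)=f_0(X_S)+\tau_S\Pr(T^*=1\mid T,X_S)$. It follows that $\tau_S^\flat=\tau_SF(s)$, where

$$
F(s)=\int\big\{\operatorname{expit}(y+\log3)-\operatorname{expit}(y-\log3)\big\}\frac{e^{-(y-s/2)^2/(2s)}}{\sqrt{2\pi s}}\,dy .
$$

Here we used that the expression in braces is even in $y$.

For real $s>0$, we have $0<F(s)<1$. Moreover, $s$ is unchanged when $x_k$ is negated. So Lemma 1 holds for $\tau^\flat_S$.

The integral is analytic and bounded on the complex disc $|s-1/2|\le1/4$. For complex $|\theta|\le1/25$, the value $s$ lies in this disc, and $s=1/2$ at $\theta=0$. Thus $\mathbb E\tau^\flat_{S(x)}$ is analytic and bounded by an absolute constant on $|\theta|\le1/25$. Its $k$th coefficient is $F(1/2)\,\mathbb E\Phi/8$.

The proof of Lemma 2 now applies with a smaller $c_1$. Proposition 3 does not involve the estimand, so the proofs of Theorems 1 and 2(a) go through. ∎

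## Appendix B: Limitations and Future Work

**Sharpness.** The largest admissible $r$ shows that the error is at least $e^{-C\sqrt{\log p}}$ whenever $n\varepsilon\le p^{3/2}e^{-C\sqrt{\log p}}$. The rate $n^{-1/2}+p/(n\varepsilon)$ is attained, up to a logarithm, once $n\varepsilon\ge Cp^{3/2}\log n$. The window between these two conditions remains open. The constants in the two exponents of Corollary 2(a) do not match, and the lower-bound constants are too small for numerical planning.

**Scope.** The lower bounds extend to every model containing $\mathcal P_p$. The upper bounds use Assumption 1 and decode the released moments directly. They do not claim that ordinary regression on synthetic rows attains the same rate. The results concern reuse across adjustment sets, and do not rule out cheaper reuse across subgroups when the adjustment set is fixed.

**Future work.** It would be useful to find the sharp dependence on the condition number. Another question is which restricted families of adjustment sets, such as sets of bounded size or sets allowed by a partially known causal graph, avoid the $p^{3/2}$ threshold.
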